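# The PAC$^m$ Frontier

Claude

*Autonomous unpublished manuscript*

### Exact Limits on the Information Saved by Multi-Sample Training

## Abstract

Classifiers trained with the PAC$^m$ loss have been observed to predict better than ELBO-trained classifiers at the same KL cost. We determine how far this improvement can go. For balanced, deterministic $K$-class labels we find the exact trade-off between KL and the $m$-sample loss, over all encoders, decoders and priors. For every $m$ it is attained by a code with $K+1$ symbols. The KL needed for a given training loss can fall by a factor of $m$. The saving at a given *predictive* risk obeys a different law, and when $m=K^{o(1)}$ and $K\to\infty$ it vanishes. For arbitrary finite tasks we also find the exact point of posterior collapse.

## 1 INTRODUCTION

Both rows of Table 1 send a fair binary label through the same noisy bit, at a cost of half a bit of KL. Only the decoder's confidence changes. Could a larger network or a better prior have reached a lower two-sample loss at that cost? We will see that none can.

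| Loss | Flip probability | Decoder confidence | Training loss | Predictive risk |
|---|---|---|---|---|
| ELBO | 0.11 | 0.890 | 0.35 | 0.22 |
| PAC$^m$, $m=2$ | 0.11 | 0.985 | 0.20 | 0.13 |

*Table 1: Two models with equal KL cost (losses in nats). See Section 5.*

Elias (1955) studied two simple forms of noise: a channel that sometimes corrupts a symbol, and one that sometimes erases it. He took the noise as given. A stochastic neural network chooses its own noise, from an infinite-dimensional set. Under the PAC$^m$ loss, the best choice turns out to be a combination of Elias's two channels.

Morningstar, Alemi and Dillon (2022) introduced PAC$^m$-Bayes to improve prediction under misspecification. Their classification experiments show a second benefit, even when the likelihood is adequate: the Pareto frontier of predictive risk against KL moves outward. We ask where it must stop. Our contributions are:

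1. The exact frontier of the $m$-sample loss for balanced deterministic labels, for all $m$ and $K$ (Theorem 1).
2. An asymptotically sharp limit on the predictive benefit of training with $m$ samples (Theorem 2).
3. The exact collapse threshold for noisy or unbalanced labels (Theorem 3).
4. The exact worst-case value of the PAC$^m$ objective on random labels, when the weights are stochastic (Corollary 2).

## 2 RATES AND RISKS

Let $(X,Y)\sim\nu$, with $Y\in\{1,\dots,K\}$ and $K\ge2$. The law $\nu$ may be a population or a data set. Labels are *balanced* if $Y$ is uniform, and *deterministic* if $Y$ is a function of $X$. A class-balanced training set with distinct inputs has both properties.

A *model* consists of an encoder $q(Z|X)$, a decoder $p(Y|Z)$ and a prior $r(Z)$, on any activation space. Its *rate* is
$$R=\mathbb E\,\mathrm{KL}[q(Z|X);r(Z)]\ \ge\ I(X;Z)\ \ge\ I(Y;Z).$$
Draw $Z_1,\dots,Z_m$ independently from $q(\cdot|X)$. The *$m$-sample loss* and the *predictive risk* are
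$$L_m=-\mathbb E\log\frac1m\sum_{j=1}^m p(Y|Z_j),\qquad P=-\mathbb E\log\mathbb E_{q(Z|X)}\,p(Y|Z).$$
Jensen's inequality gives $P\le L_m\le L_1$. With stochastic activations, the PAC$^m$ objective is $L_m+R/\beta$. The case $m=1$ is the ELBO, or variational information bottleneck (Alemi et al., 2017). The *collapsed* model ignores $X$, predicts the law of $Y$, and has rate zero.

For balanced labels define
$$k(\kappa)=\kappa\log(K\kappa)+(1-\kappa)\log\frac{K(1-\kappa)}{K-1}.$$
Fano's inequality, applied to a label drawn from $p(\cdot|Z)$, gives $k(\mathbb E\,p(Y|Z))\le R$. Hence
$$P\ \ge\ D_\infty(R):=-\log\max\{\kappa:k(\kappa)\le R\}.\tag{1}$$
For deterministic labels, a symmetric channel with a one-hot decoder attains (1). But when $R<\log K$ this model has $L_m=\infty$ for every $m$. To learn what training can reach, we must study finite $m$.

## 3 THE SINGLE-SAMPLE FRONTIER

For balanced labels, the cross-entropy bound gives
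$$L_1\ \ge\ \log K-I(Y;Z)\ \ge\ \log K-R.\tag{2}$$
With deterministic labels, equality holds for the *erasure code*, which reveals $Y$ with probability $R/\log K$ and otherwise says nothing. Its predictive risk is
$$\log K-\log\Big(1+\frac{(K-1)R}{\log K}\Big).\tag{3}$$

This frontier is a straight line. The ELBO minimizer therefore collapses for $\beta<1$ and transmits the whole label for $\beta>1$ (Kolchinsky et al., 2019).

Treating $(Z_1,\dots,Z_m)$ as one activation gives $L_m\ge\log K-mR$. That argument allows any decoder of the $m$ draws, whereas PAC$^m$ must average them. What is the frontier under this restriction?

## 4 THE PAC$^m$ FRONTIER

A *code* has parameters $\varepsilon\in[0,1]$ and $\kappa,a\in[1/K,1]$. Write $b=(1-a)/(K-1)$.

- The encoder emits an erasure with probability $\varepsilon$. Otherwise it emits the true label with probability $\kappa$, and a uniformly chosen wrong label with probability $1-\kappa$.
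- The decoder is uniform after an erasure. Otherwise it gives probability $a$ to the emitted label and $b$ to each other label.
- The prior is the marginal law of the symbol.

The rate is $(1-\varepsilon)k(\kappa)$, and the loss is the finite sum
$$\Lambda_m(\varepsilon,\kappa,a)=-\mathbb E\log\frac{aN_1+bN_2+N_3/K}{m},$$
where $(N_1,N_2,N_3)$ is multinomial with $m$ trials and probabilities $(1-\varepsilon)\kappa$, $(1-\varepsilon)(1-\kappa)$ and $\varepsilon$. Set
$$D_m(R)=\min\{\Lambda_m(\varepsilon,\kappa,a):(1-\varepsilon)k(\kappa)\le R\}.$$

**Theorem 1.** *Let the labels be balanced.*

*(a) For every $m\ge1$, every model satisfies*
$$L_m\ \ge\ D_m(I(Y;Z))\ \ge\ D_m(R).$$
*If the labels are deterministic, a code attains $D_m(R)$ for every rate budget $R$.*

*Now let the labels be deterministic and $m\ge2$.*

*(b) For each $\beta>0$ a code minimizes $L_m+R/\beta$, and all minimizers have the same rate $R(\beta)$. This rate is continuous and nondecreasing in $\beta$, has range $[0,\log K)$, and is zero exactly when $\beta\le1/m$.*

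*(c) Consider a minimizing code with $\beta>1/m$. Its predictive distribution ranks the true label strictly first. If $K=2$, then $\varepsilon=0$. If $K\ge3$, then $a\ge\sqrt{K-1}\,b$, and $\varepsilon\to1$ as $\beta\downarrow1/m$.*

*Proof.* See Appendix B.1. *Sketch:* the problem is convex in the law of the decoder's output. An optimal output maximizes $\sum_y f(w_y)$ over the simplex, where $f$ depends on the unknown solution. We show that every possible $f$ allows at most one non-uniform maximizer, up to permutation. ∎

Thus the number of symbols does not grow with $m$. Two samples already replace the ELBO's jump by a continuous transition, with perfect classification at arbitrarily small rate. This is consistent with the accuracy curves reported by Morningstar et al.

**Corollary 1.** *The function $D_m$ has slope $-m$ at zero. For $0\le R\le\log K$,*
$$\Big(1-\frac{R+\log2}{\log K}\Big)_+^m\ \le\ \frac{D_m(R)}{\log K}\ \le\ \Big(1-\frac R{\log K}\Big)^m+\frac{\log m}{\log K},$$
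*and $0\le D_m(R)-D_\infty(R)\le\log\frac{m+K}{m+1}$.*

At equal training loss, the largest rate saving is therefore a factor of $m$, approached at low rates. However, an ELBO-trained model can also average many draws at test time. A fair comparison must use $P$.

Call a model *$m$-stable* if replacing $p$ by $(1-t)p+t/K$ does not lower $L_m$ for any $t\in[0,1]$. Every PAC$^m$ minimizer is $m$-stable if its decoder family permits this smoothing, whatever its encoder, prior and $\beta$.

**Theorem 2.** *Let the labels be balanced. Put $z=(K-1)/m$ and $h(z)=(1+z)\log(1+z)-z$. Every $m$-stable model satisfies*
$$P\ \ge\ \log K-\log(1+CR),\qquad C=\frac{(K-1)z}{h(z)}.$$
*The smallest valid constant is $(1-o(1))\,C$ as $m+K\to\infty$.*

*Proof.* See Appendix B.3. *Sketch:* stability and convexity constrain a single draw mixed with $m-1$ uniform guesses. Apply (2) to that mixture. ∎

Compare this with (3). For deterministic labels, an erasure code on the ELBO frontier matches the predictive risk of any $m$-stable model, using at most
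$$\sigma(m,K)=\frac{z\log K}{h(z)}$$
times its rate. For example, $\sigma(32,1000)<2.7$. If $K\to\infty$ and $m=K^{\alpha+o(1)}$ with $0\le\alpha<1$, then
$$\sigma(m,K)\ \to\ \frac1{1-\alpha}.$$
In this limit, halving the rate takes at least $K^{1/2-o(1)}$ samples.

Theorem 2 also separates every finite $m$ from the optimum (1). As $R\to0$, the best predictive gain over guessing is asymptotic to $\sqrt{2(K-1)R}$. An $m$-stable model gains at most $CR$.

For general labels we can determine the initial slope of the frontier. Let $X$ and $Y$ each take finitely many values, at least two, all with positive probability. Define
$$s_m=\sup\Big\{\frac{\mathbb E_\pi\log u(Y)}{\mathrm{KL}[\pi;\nu_X]}\ :\ \pi\ne\nu_X,\ \ u\ge1-\tfrac1m,\ \ \mathbb E_\nu u(Y)=1\Big\},$$
where $\mathbb E_\pi$ draws $X\sim\pi$ and then $Y\sim\nu(\cdot|X)$. The number $s_1\le1$ is the strong data-processing constant. Let $\rho$ be the maximal correlation of $X$ and $Y$.

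**Theorem 3.** *The supremum of $(H(Y)-L_m)/R$ over models with $0<R<\infty$ is $ms_m$. Hence the collapsed model is optimal exactly when $\beta ms_m\le1$. As $m\to\infty$, $s_m$ decreases to $\rho^2$.*

*Proof.* See Appendix B.4. ∎

Finally, the same frontier governs memorization by stochastic *weights*. For a likelihood $p(y|x,\theta)$ and $n$ i.i.d. examples, the objective of Morningstar et al. is
$$-\frac1n\sum_{i=1}^n\mathbb E_{q(\Theta^m)}\log\frac1m\sum_{j=1}^m p(y_i|x_i,\Theta_j)+\frac{\mathrm{KL}[q;r]}{\beta n}.\tag{4}$$

**Corollary 2.** *Let $m\ge2$, and let the labels be uniform and independent of the inputs. For every $n$, the infimum of the expectation of (4), over input laws, likelihoods, priors and data-dependent posteriors, is*
$$V(\beta)=\min_R\{D_m(R)+R/\beta\}.$$

No predictor has risk below $\log K$ here. So any constant slack that makes (4) an upper bound in expectation on all $K$-class problems is at least $\log K-V(\beta)$. For $m=2$ and $\beta=1$, Corollary 1 shows that this is $(\tfrac14+o(1))\log K$.

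## 5 A WORKED TOY EXAMPLE

Take $K=m=2$. By Theorem 1, the optimal encoder keeps the label with some probability $\kappa$ and flips it otherwise.

Choose $a=\kappa^2/(\kappa^2+(1-\kappa)^2)$. If the two draws agree, their average prediction is the posterior of $Y$ given both. If they disagree, the average is $1/2$, which is again the posterior. This decoder is therefore optimal. With $H_b$ the binary entropy, the whole frontier is
$$R=\log2-H_b(\kappa),\qquad D_2=2H_b(\kappa)-H_b\big(2\kappa(1-\kappa)\big).$$
Table 1 uses $\kappa=0.89$. The floor (1) at that rate is $0.12$, so here two samples obtain most of the available benefit.

The optimal encoder is unexpected. Among symmetric binary-input channels of equal capacity, the bit-flip channel conveys the *least* information in two uses (Land et al., 2005; Sutskover et al., 2005). It wins here because averaging loses none of that information.

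## 6 RELATED WORK

The closest work is that of Morningstar et al. (2022), Alemi et al. (2020), and Banerjee and Montúfar (2020). The last of these trains a bottleneck with several encoder samples inside the logarithm and reports better compression. To our knowledge, none of this literature determines the optimal frontier for finite $m\ge2$ or bounds the predictive saving as Theorem 2 does.

For $m=1$, the deterministic frontier is analyzed by Kolchinsky et al. (2019). The $m=1$ case of Theorem 3 is due to Anantharam et al. (2013); see also Wu et al. (2019).

Zecchin et al. (2022) derive a fixed-point equation for multi-sample posteriors. Our first-order condition is its analogue for activations. The new step is identifying the support of the solution. McLatchie et al. (2025) study posteriors that score the predictive distribution directly, and McLatchie et al. (2026) give $O(1/m)$ upper bounds on the error of finite-particle versions.

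Several tools are borrowed. The integral formula for the logarithm is classical (see Merhav and Sason, 2020). Lemma 2 is the standard representation of a reciprocal Cauchy transform (Maassen, 1992). The reduction to one exceptional coordinate is familiar from the mean-field Potts model (Ellis and Wang, 1990). The signed square root in Lemma 3 is a device from the study of period functions (Chicone, 1987).

## 7 CONCLUSION

For balanced deterministic labels, optimizing PAC$^m$ over all stochastic representations reduces to choosing three numbers. Extra samples can save a factor of $m$ in rate at equal training loss, and they remove the ELBO's abrupt collapse. At equal predictive risk they save at most $\sigma(m,K)$, which is modest when there are many classes. The full frontier for noisy or unbalanced labels remains open.

## A FAQ

### A.1 Do the bounds apply to Gaussian activations and to test data?

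The lower bounds allow any encoder, although a restricted family may fail to attain them. Theorem 1(a) holds on any balanced test set. Theorem 2 requires stability under the same law on which $P$ and $R$ are measured.

### A.2 Does Theorem 2 say that ELBO training is just as good?

No. The erasure code is one of many ELBO minimizers at $\beta=1$, and an optimizer need not find it. PAC$^m$ selects a unique rate for each $\beta$. Theorem 2 limits the improvement over what the ELBO frontier already contains.

## B Proofs

The lemmas used below are stated and proved in B.5.

### B.1 Proof of Theorem 1

**Step 1: reduction to a convex problem.** Let $\Delta$ be the simplex in $\mathbb R^K$, and let $W=p(\cdot|Z)\in\Delta$. For a law $\mu$ of $(Y,W)$ with $Y$ uniform, write $I(\mu)=I(Y;W)$. Write $\ell(\mu)=-\mathbb E\log\bar U$, where $\bar U$ averages $m$ independent copies of $W_Y$.

Given $(X,Y)$, the values $p(Y|Z_j)$ are i.i.d. Lemma 1(i) and data processing give
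$$L_m\ge\ell(\mu),\qquad I(Y;Z)\ge I(\mu).\tag{5}$$

Both $\ell$ and $I$ are convex and weakly lower semicontinuous on the compact set of such laws. So
$$d(R)=\min\{\ell(\mu):I(\mu)\le R\}$$
is attained and is convex in $R$.

Averaging $\mu$ over simultaneous permutations of labels and coordinates preserves the law of $W_Y$ and does not increase $I$. Minimizers can thus be taken symmetric. For deterministic labels and symmetric $\mu$, the model $Z=W$, with its marginal as prior, has loss $\ell(\mu)$ and rate $I(\mu)$.

Codes are feasible, so $d\le D_m$. Part (a) follows once we prove equality. Section 3 handles $m=1$. At $R=0$ we have $\ell\ge-\log\mathbb EW_Y=\log K$, and at $R\ge\log K$ both functions vanish.

Assume from now on that $m\ge2$. Zero loss forces $W_Y=1$ and hence $I=\log K$. By convexity, $d$ is then strictly decreasing on $[0,\log K]$. Each interior $R$ has a supporting slope $-1/\beta<0$, and a constrained minimizer at $R$ minimizes $\ell+I/\beta$. It remains to show that every symmetric minimizer $\mu^*$ of $\ell+I/\beta$ comes from a code.

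**Step 2: the first-order condition.** The loss of $\mu^*$ is finite, so $W_Y>0$ almost surely. Let $S$ be the sum of $m-1$ independent copies of $W_Y$ under $\mu^*$. Put $\gamma=\beta m$ and
$$f(w)=\exp\big(\gamma\,\mathbb E\log(w+S)\big),\qquad F(\mathbf w)=\sum_yf(w_y).\tag{6}$$
The function $f$ is strictly increasing, and continuous on $[0,\infty)$ by monotone convergence. Thus $F$ is positive and continuous on $\Delta$.

Let $\mu$ be a competitor under which $W_Y$ is bounded away from zero. Then $\ell((1-t)\mu^*+t\mu)$ is a polynomial in $t$ with finite coefficients. Its derivative at zero is
$$-\beta^{-1}(\mathbb E_\mu-\mathbb E_{\mu^*})\log f(W_Y).$$
Optimality and the convexity of $I$ give $J(\mu^*)\le J(\mu)$, where
$$\begin{aligned}J(\mu)&=I(\mu)-\mathbb E_\mu\log f(W_Y)\\&=\log K-\mathbb E_\mu\log F(W)+\mathbb E_\mu\mathrm{KL}\Big[\mu(\cdot|W);\frac{f(W_\cdot)}{F(W)}\Big].\end{aligned}$$

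Fix an interior point $\mathbf w\in\Delta$. Let $W$ be a uniformly random permutation of $\mathbf w$, and set $\mu(y|W)=f(W_y)/F(W)$. Then $Y$ is uniform and $J(\mu)=\log K-\log F(\mathbf w)$. By continuity, $J(\mu^*)\le\log K-\log\max_\Delta F$. The second formula for $J$ now forces, almost surely,
$$W\in\arg\max_\Delta F,\qquad \mu^*(y|W)=f(W_y)/F(W).\tag{7}$$

**Step 3: the case $\gamma\le1$.** We have
$$f''=\gamma f\,\Big(\gamma\big(\mathbb E(w+S)^{-1}\big)^2-\mathbb E(w+S)^{-2}\Big).$$
So $f$ is strictly concave unless $\gamma=1$ and $S$ is constant. When $f$ is strictly concave, (7) makes $W$ the uniform vector.

In the exceptional case $W_Y$ is constant and $f>0$ on $[0,1]$. By (7), every label has positive probability given $W$. All coordinates of $W$ are therefore equal. In both cases $\mu^*$ is collapsed.

**Step 4: the case $\gamma>1$.** Suppose $S$ were constant. Then $f$ would be strictly convex with $f(0)>0$. By (7), $W$ would be a vertex and $W_Y=0$ would have positive probability, which is impossible. So $S$ is not constant, and in particular $\mu^*$ is not collapsed.

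By Lemma 4, $W$ is either uniform or a permutation of one fixed vector $(a,b,\dots,b)$ with $a>b$. Symmetry and (7) identify $\mu^*$ as a code with
$$\varepsilon<1,\qquad \kappa=\frac{f(a)}{f(a)+(K-1)f(b)}>\frac1K.\tag{8}$$
This proves (a).

We also have $b>0$. Otherwise $W_Y>0$ would imply $W_Y\ge1/K$ and hence $f(0)>0$. Then (7) would again give $W_Y=0$ positive probability. It follows that $\kappa<1$ and $I(\mu^*)<\log K$.

**Step 5: parts (b) and (c).** A minimizing model has $L_m=\ell(\mu)$ and $R=I(\mu)$, and its $\mu$ minimizes $\ell+I/\beta$. By the strict convexity in Lemma 1(i), all such $\mu$ share one law of $W_Y$. They therefore share one loss and one rate.

Comparing the optimality inequalities at two values of $\beta$ shows that $R(\beta)$ is nondecreasing. Steps 1, 3 and 4 show that its range is $[0,\log K)$ and that it vanishes exactly when $\gamma\le1$. A monotone function whose range is an interval is continuous. This proves (b).

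For $\gamma>1$, (8) and $a>b$ give the true label a predictive probability above $1/K$. The other labels share the remainder equally. Lemma 4 gives $\varepsilon=0$ when $K=2$, and $a\ge\sqrt{K-1}\,b$ in general.

For $K\ge3$, the last inequality bounds $a-b$ away from zero uniformly in $\beta$. Since $S\le m-1$,
$$\frac{f(a)}{f(b)}\ge\frac{a+m-1}{b+m-1}.$$
By (8), $k(\kappa)$ is then bounded away from zero. As $\beta\downarrow1/m$ we have $(1-\varepsilon)k(\kappa)=R(\beta)\to0$, so $\varepsilon\to1$. ∎

### B.2 Proofs of the corollaries

**Corollary 1.** The slope follows from convexity and the collapse threshold $\beta=1/m$.

For the lower bound, note that $k(\kappa)\ge\kappa\log K-\log2$. A code of rate at most $R$ thus emits the true label with probability at most $(R+\log2)/\log K$. If none of the $m$ draws is the true label, the loss is at least $\log K$.

For the upper bound, use the erasure code. Its loss is $\log K$ if all draws are erased, and at most $\log m$ otherwise.

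Next, $D_m\ge D_\infty$ by (1). Take $\varepsilon=0$, $\kappa=e^{-D_\infty(R)}$ and $a=(m+1)/(m+K)$. The averaged prediction for the true label is Laplace's rule, $(N_1+1)/(m+K)$. Jensen's inequality and $\mathbb E(N_1+1)^{-1}\le((m+1)\kappa)^{-1}$ give the last claim. ∎

**Corollary 2.** Condition on the inputs and draw a uniform index $i$. Apply Theorem 1(a) with input $(Y^n,i)$, label $Y_i$ and activation $(\Theta,i)$. The loss of this model is the expected first term of (4). Because the labels are independent, the mutual information between label and activation is
$$\frac1n\sum_{i=1}^nI(Y_i;\Theta)\le\frac1nI(Y^n;\Theta)\le\frac1n\mathbb E\,\mathrm{KL}[q;r].$$
So the expectation of (4) is at least $V(\beta)$.

For the converse, let the inputs be uniform on $N$ points. Take a minimizing code with a strictly positive decoder, which exists by Steps 3 and 4. Let $\theta$ store one code symbol per point, independently under the prior.

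If the observed inputs are distinct, let $q$ encode each observed label at its input and leave the other symbols at the prior. Then (4) equals $V(\beta)$. Otherwise take $q=r$, for which (4) is bounded independently of $N$. The second case has probability tending to zero as $N\to\infty$. ∎

### B.3 Proof of Theorem 2

Put $T_j=Kp(Y|Z_j)\in[0,K]$, let $\bar T$ be their average, and let $\zeta=(T_1-1)/m\le z$.

Stability gives $L_m\le\log K$, so $\bar T>0$ almost surely. It also gives $\mathbb E\log(1+t(1/\bar T-1))\le0$ for all $t\in(0,1]$. Divide by $t$ and let $t\downarrow0$. Monotone convergence yields
$$\mathbb E[1/\bar T]\le1.\tag{9}$$
Conversely, (9) implies stability, because $\log(1+x)\le x$.

Apply Lemma 1(ii) conditionally on $(X,Y)$. Together with (9), it shows that $\zeta>-1$ almost surely and
$$\mathbb E\frac{\zeta}{1+\zeta}\ge0.$$
Applying (2) to the decoder $(p+(m-1)/K)/m$ gives $\mathbb E\log(1+\zeta)\le R$.

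The function
$$c(x)=\frac{h(x)}{x^2}=\int_0^1\frac{1-s}{1+sx}\,ds$$
is decreasing, with $c(-1)=1$ and $c(0)=1/2$. Hence $h(\zeta)\ge c(z)\zeta^2$. Dividing by $1+\zeta$ and rearranging,
$$\log(1+\zeta)\ \ge\ c(z)\,\zeta+(1-c(z))\frac{\zeta}{1+\zeta}.$$
Taking expectations gives $R\ge c(z)\,\mathbb E\zeta$. Thus $\mathbb ET_1\le1+mR/c(z)=1+CR$. The bound follows from Jensen's inequality, $P\ge\log K-\log\mathbb ET_1$.

For sharpness, take a code with $1/K<a<1$ and $\varepsilon=1-\delta$. Put $\tilde a=(a+(m-1)/K)/m$ and $\tilde b=(1-\tilde a)/(K-1)$. Then
$$\mathbb E[1/\bar T]=1+m\delta\Big(\frac{\kappa}{K\tilde a}+\frac{1-\kappa}{K\tilde b}-1\Big)+O(\delta^2).$$
The bracket vanishes at $\kappa=\tilde a$ and is negative for $\kappa>\tilde a$. For such $\kappa$ and small $\delta$, the code satisfies (9) and is $m$-stable.

For a code, $P=\log K-\log\mathbb ET_1$ exactly. As $a\uparrow1$ and $\kappa-\tilde a\downarrow0$, the ratio $(\mathbb ET_1-1)/R$ tends to
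$$C^*=\frac{z}{k((1+z)/K)}=\frac{Kz}{h(z)+(K-1)h(-1/m)}.$$
No constant below $C^*$ is valid. Direct substitution gives
$$\frac C{C^*}=1+\frac1K\Big(\frac{c(-1/m)}{c(z)}-1\Big).$$
If $K$ stays bounded and $m\to\infty$, both values of $c$ tend to $1/2$. If $K\to\infty$, then $c(-1/m)\le1$ and $Kc(z)\ge Kc(K-1)\to\infty$. In either case $C/C^*\to1$. ∎

### B.4 Proof of Theorem 3

For each activation, put $u_Z(y)=1+\big(p(y|Z)/\nu_Y(y)-1\big)/m$. This function is feasible in the definition of $s_m$. Lemma 1(ii) gives
$$H(Y)-L_m\le m\,\mathbb E\log u_Z(Y).$$
Let $\pi_Z$ be the law of $X$ given $Z$. Then $\mathbb E_{\pi_Z}\log u_Z(Y)\le s_m\mathrm{KL}[\pi_Z;\nu_X]$. This holds by definition, or by Jensen's inequality if $\pi_Z=\nu_X$. Averaging gives $H(Y)-L_m\le ms_mR$.

For the converse, fix feasible $\pi$ and $u$. By shrinking $u$ toward $1$, it suffices to treat $u>1-1/m$. Let $Z$ be binary, with $q(1|x)=\delta\pi(x)/\nu_X(x)$ and $r(1)=\delta$. Decode $0$ as $\nu_Y$, and decode $1$ as $\nu_Y\cdot(1+m(u-1))$. Then
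$$R=\delta\,\mathrm{KL}[\pi;\nu_X]+O(\delta^2),\qquad H(Y)-L_m=m\delta\,\mathbb E_\pi\log u(Y)+O(\delta^2).$$
Letting $\delta\to0$ proves the formula for the supremum, and hence the collapse criterion.

The feasible sets shrink with $m$, so $s_m$ is nonincreasing. Choose centered, unit-variance $\phi(X)$ and $\chi(Y)$ with $\mathbb E\phi\chi=\rho$. Taking $\pi=\nu_X\cdot(1+t\phi)$ and $u=1+t\rho\chi$, with $t\to0$, shows that $s_m\ge\rho^2$.

Finally, fix $s>\rho^2$. For feasible $u$, the function $\eta=u-1$ is centered and satisfies $\|\eta\|_\infty\le1/(m\min_y\nu_Y(y))$. Put $\omega(X)=\mathbb E[\log u(Y)|X]$. Taylor expansion and $\mathbb E(\mathbb E[\eta|X])^2\le\rho^2\mathbb E\eta^2$ give
$$\mathbb E e^{\omega/s}\le1-\frac{\mathbb E\eta^2}{2s}\Big(1-\frac{\rho^2}s\Big)+O(\|\eta\|_\infty^3).$$
Norms on a finite set are equivalent, so for large $m$ this is at most $1$ for every feasible $u$. The Donsker–Varadhan inequality then gives $\mathbb E_\pi\omega\le s\,\mathrm{KL}[\pi;\nu_X]$. Hence $s_m\le s$ for large $m$. ∎

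### B.5 Lemmas

**Lemma 1 (Convexity and tangents).** *Let $T_1,\dots,T_m$ be i.i.d. with law $\lambda$ on $[0,B]$. Let $\bar T$ be their average and $\zeta=(T_1-1)/m$.*

*(i) The functional $\lambda\mapsto-\mathbb E\log\bar T$ satisfies Jensen's inequality for arbitrary mixtures of laws. For $m\ge2$ it is strictly convex where finite.*

*(ii) We have $\mathbb E\log\bar T\le m\,\mathbb E\log(1+\zeta)$ and $\mathbb E[1/\bar T]\ge1-m\,\mathbb E[\zeta/(1+\zeta)]$.*

*Proof.* Let $M(t)=\mathbb Ee^{-tT_1/m}$. Then
$$-\mathbb E\log\bar T=\int_0^\infty\frac{M(t)^m-e^{-t}}t\,dt,\qquad \mathbb E\frac1{\bar T}=\int_0^\infty M(t)^m\,dt.$$
Tonelli's theorem justifies both identities, using the integrable lower bound $(e^{-Bt}-e^{-t})/t$ for the first.

The function $M$ is linear in $\lambda$ and determines $\lambda$. So (i) follows from the convexity of $x\mapsto x^m$, which is strict for $m\ge2$. The tangent to this map at $e^{-t/m}$ gives
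$$M(t)^m\ge e^{-t}+m\big(\mathbb Ee^{-t(1+\zeta)}-e^{-t}\big).$$
Substituting into the two integrals proves (ii). ∎

In the remaining lemmas, $S\ge0$ is bounded and not constant, $\gamma>1$, and $f,F$ are defined by (6). For $w>0$ put
$$v(w)=\frac1{\mathbb E(w+S)^{-1}},\qquad g=\log f'.$$
Since $f'=\gamma f/v$, we have
$$vg'=\gamma-v'.\tag{10}$$

**Lemma 2 (Harmonic mean).** *There is a compactly supported positive measure $\xi$ on $[0,\infty)$, of mass $\operatorname{Var}S$, such that*
$$v(w)=w+\mathbb ES-\int\frac{\xi(dt)}{w+t}.$$
*Consequently $v'>1$, $v'(\infty)=1$, $v''<0$ and $v'v'''>(v'')^2$.*

*Proof.* Suppose first that $S$ has finite support. The rational function $\mathbb E(w+S)^{-1}$ has negative derivative between its poles. It has one simple zero between each consecutive pair of poles, and by counting degrees it has no others. So $v$ has simple poles with negative residues, located in $[-\max S,0]$. At infinity,
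$$v(w)=w+\mathbb ES-\operatorname{Var}(S)/w+O(w^{-2}).$$
Partial fractions give the formula. For general $S$, approximate by finitely supported laws and take a weakly convergent subsequence of the measures $\xi$.

Write $A_j=\int(w+t)^{-j}\xi(dt)>0$. Then $v'=1+A_2$, $v''=-2A_3$ and $v'''=6A_4$. The Cauchy–Schwarz inequality $A_3^2\le A_2A_4$ finishes the proof. ∎

By (10) and Lemma 2, either $g'>0$ everywhere, or $g'$ changes sign exactly once, from negative to positive, at some $w_0>0$.

**Lemma 3 (A concave coordinate).** *In the second case, the function*
$$\tau(w)=\operatorname{sign}(w-w_0)\sqrt{2\big(g(w)-g(w_0)\big)}$$
*is strictly increasing and strictly concave on $(0,\infty)$.*

*Proof.* Monotonicity is immediate. Differentiating (10) gives
$$vg''=-v''-v'g'.\tag{11}$$
Thus $g''>0$ on $(0,w_0]$. In particular $\tau$ is continuously differentiable at $w_0$, with derivative $\sqrt{g''(w_0)}$.

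Differentiate again, and use (11) to eliminate $g'$:
$$vg'''=-\frac{v'v'''-(v'')^2}{v'}-\Big(2v'-\frac{vv''}{v'}\Big)g''.$$
By Lemma 2, this shows that
$$g''(w)\ge0\quad\Longrightarrow\quad g'''(w)<0.\tag{12}$$

Away from $w_0$ we have $\tau''=Q/\tau^3$, where $Q=\tau^2g''-(g')^2$. Also $Q(w_0)=0$ and $Q'=\tau^2g'''$. There are three cases.

- If $w<w_0$, then $Q'<0$ on $[w,w_0)$ by (12). So $Q(w)>0$.
- If $w>w_0$ and $g''(w)\le0$, then $Q(w)<0$ directly.
- If $w>w_0$ and $g''(w)>0$, then $g''>0$ on all of $[w_0,w]$, because (12) prevents $g''$ from returning to positive values after a zero. So $Q'<0$ on $(w_0,w]$ and $Q(w)<0$.

In every case $\tau''(w)<0$. ∎

**Lemma 4 (Maximizers on the simplex).** *Apart from the uniform vector, the maximizers of $F$ on $\Delta$, if there are any, are the permutations of a single vector $(a,b,\dots,b)$ with $a>b$. For $K=2$, uniform and non-uniform maximizers do not coexist. If a non-uniform maximizer has $b>0$, then $a^2\ge(K-1)b^2$.*

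*Proof.* If $g'>0$ everywhere, then $f$ is strictly convex and the maximizers are exactly the vertices.

Otherwise $f$ is strictly concave on $[0,w_0]$ and strictly convex beyond $w_0$. Two coordinates above $w_0$ could be moved apart to increase $F$. Two unequal coordinates at most $w_0$ could be averaged to increase $F$. So every maximizer is a permutation of $(a,b,\dots,b)$, with $0\le b\le1/K$ and $a=1-(K-1)b$.

Let $G(b)=f(a)+(K-1)f(b)$. For $0<b<1/K$,
$$G'(b)=(K-1)\big(f'(b)-f'(a)\big),$$
$$g(a)-g(b)=\tfrac12\big(\tau(a)-\tau(b)\big)\big(\tau(a)+\tau(b)\big).$$
So the sign of $G'(b)$ is opposite to that of
$$\varphi(b)=\tau(b)+\tau\big(1-(K-1)b\big).$$
By Lemma 3, $\varphi$ is strictly concave. It has at most two zeros, and $\{\varphi>0\}$ is an interval $(b_1,b_2)$, possibly empty.

If the interval is empty, $G$ is strictly increasing and its only maximizer is $1/K$. Otherwise $G$ strictly increases up to $b_1$, strictly decreases up to $b_2$, and strictly increases afterward. Its only possible maximizers are $b_1$ and $1/K$.

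For $K=2$, $\varphi$ is strictly increasing on $(0,1/2)$. A nonempty interval then has $b_2=1/2$, so the uniform vector is not a maximizer.

Now suppose that $b\in(0,1/K)$ maximizes $G$. The conditions $G'(b)=0$ and $G''(b)\le0$ give
$$g(a)=g(b),\qquad b<w_0<a,\qquad |g'(b)|\ge(K-1)g'(a).\tag{13}$$
Put $e(w)=w^2g'(w)$ and $E(w)=w^2e'(w)$. By (11),
$$E=-\frac{w^4v''}v+w^4g'\Big(\frac2w-\frac{v'}v\Big).$$
The function $w/v=\mathbb E[w/(w+S)]$ is nondecreasing, so $v'/v\le1/w$. The second term therefore has the sign of $g'$. The first term equals
$$\frac{2w}v\int\Big(\frac w{w+t}\Big)^3\xi(dt),$$
which is nondecreasing. Hence $g'\cdot(E-E(w_0))\ge0$ everywhere.

This expression is the derivative of $e^2/2-E(w_0)g$. Integrate it from $b$ to $a$ and use $g(a)=g(b)$ to obtain $a^2g'(a)\ge b^2|g'(b)|$. With (13), this gives $a^2\ge(K-1)b^2$. ∎
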